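# Local Solutions of Variational Inequalities on Prox-Regular Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much convexity a variational inequality needs in order to have a local solution. For a compact prox-regular region, we show that every continuous function admits a local solution if and only if some connected component of the region is convex. Otherwise some polynomial function admits none. This converse of the Hartman–Stampacchia theorem covers compact regions defined by twice continuously differentiable constraints that satisfy the Mangasarian–Fromovitz condition. Assuming that condition and a second order condition at a stationary point, we also show that nearby local solutions exist for all uniformly small perturbations exactly when the nearby normal vectors coincide with those of a convex region.

**Key Words.** Variational inequalities, Local solutions, Prox-regular sets, Sensitivity analysis.

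## 1. Introduction

Let $\Omega$ be a closed subset of $R^n$, typically $\Omega=\{x\mid g(x)\ge0,\ h(x)=0\}$, and let $F$ map $\Omega$ to $R^n$. This paper concerns the problem

VI: find $x\in\Omega$ with $F(x)^T(x'-x)\ge0$ for all $x'\in\Omega$.

Qiu and Magnanti [12] call $x$ a *local solution* if the inequality holds for all $x'\in\Omega$ near $x$. Every local solution is a *stationary point*, meaning that $-F(x)$ is normal to $\Omega$ at $x$. On a nonconvex region the converse can fail. The continuity and differentiability results of [12] apply to stationary points and require no convexity. Its existence theorem for perturbed local solutions [12, Theorem 2.3], however, assumes that the regions are locally convex. We ask whether some such assumption is unavoidable.

Hartman and Stampacchia [4] proved that VI is solvable when $F$ is continuous and $\Omega$ is compact and convex. Later work replaced convexity by topology, at the price of obtaining only stationary points. Ben-El-Mechaiekh and Kryszewski [1] found equilibria on compact neighborhood retracts with nonzero Euler characteristic. Cornet and Czarnecki [2] gave necessary and sufficient conditions on epi-Lipschitzian domains, and Simsek, Ozdaglar and Acemoglu [16] proved an index formula for regions defined by smooth inequalities.

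Another line of work deduces convexity from conditions imposed at *every* boundary point. It runs from Tietze's local support theorem (see Valentine [17]) to the second order criteria of Phat and Rockafellar [10]. Such results produce a normal vector that fails to support a nonconvex region. To rule out local solutions we need more. Topology may force stationary points to exist, and all of them must be placed at such normals.

In this paper we show that this can always be done. If a compact prox-regular region has no convex component, then some polynomial $F$ has no local solution (Theorem 3.1). The region need not be a manifold or have constant dimension. We then consider a single stationary point that satisfies the Mangasarian–Fromovitz constraint qualification and the general second order condition of [12]. We show that nearby local solutions exist for all uniformly small perturbations exactly when the regions are variationally convex in the sense of Rockafellar [15], uniformly in the parameter (Theorem 4.1). When $F$ is nonzero at the point and the constraints may undergo arbitrary $C^2$ perturbations, this criterion reduces to a matrix test (Theorem 4.2).

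Section 2 collects some properties of prox-regular regions. Section 3 proves the converse of the Hartman–Stampacchia theorem, and Section 4 treats perturbations. Section 5 compares the results with those for optimization problems.

## 2. Local solutions and stationary points

In Sections 2 and 3, $\Omega$ is nonempty and compact. Let $T(x)$ be its contingent cone at $x$, and let $N(x)$ be the polar of $T(x)$. We write $d(\cdot,\cdot)$ for distance and $\pi_E$ for orthogonal projection on a subspace $E$.

**Definition 2.1.** The region $\Omega$ is *prox-regular* if for some $r>0$,
$$\nu^T(y-x)\le\|\nu\|\,\|y-x\|^2/2r\qquad\text{for all }x,y\in\Omega,\ \nu\in N(x).\tag{2.1}$$

These are the sets of positive reach. We assume (2.1) through Section 3 and use the following standard facts (Federer [3], Poliquin, Rockafellar and Thibault [11]). The region has finitely many components. The mapping $N$ has a closed graph. The cone $T(x)$ is the polar of $N(x)$, so it is closed and convex. The mapping $T$ is lower semicontinuous, and
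$$d(y-x,T(x))\le\|y-x\|^2/2r\qquad\text{for }x,y\in\Omega.\tag{2.2}$$

Suppose, for example, that $g$ and $h$ are $C^2$ and that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds throughout $\Omega$. Then the normals at $x$ are the vectors
$$\nu=-\nabla g(x)^Tu-\nabla h(x)^Tv,\qquad u\ge0,\quad u^Tg(x)=0,\tag{2.3}$$
and $\|(u,v)\|$ is at most a constant times $\|\nu\|$. Taylor's theorem then gives (2.1).

We say $\nu$ *supports* $\Omega$ at $x$ if $\nu^T(y-x)\le0$ for all $y\in\Omega$ near $x$. It is convenient to work with $V=-F$. A *field* is a continuous function $V:\Omega\to R^n$, and its *stationary points* are those with $V(x)\in N(x)$. Thus $x$ is a local solution exactly when $V(x)$ supports $\Omega$ at $x$. A field is *smooth near* $p$ if it agrees near $p$ with a $C^\infty$ function on $R^n$.

**Definition 2.2.** Let $V$ be smooth near $p$.

(a) The point $p$ is a *simple zero* if $V(p)=0$, the cone $T(p)$ is a subspace, and $\pi_{T(p)}\nabla V(p)$ is invertible on $T(p)$. Its *sign* is the sign of the determinant of this map.

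(b) The point $p$ is *spurious* if $V(p)$ belongs to $N(p)$ but does not support $\Omega$ at $p$, and for some $c>0$,
$$d(V(x),N(x))\ge c\|x-p\|\qquad\text{for }x\in\Omega\text{ near }p.\tag{2.4}$$

Our goal is a field whose stationary points are all spurious. We first bound the rate at which normals turn.

**Lemma 2.1.** *Let $q\in\Omega$, let $c_0>0$, and let $E$ be a subspace with $d(q+a,\Omega)=O(\|a\|^2)$ as $a\to0$ in $E$. Then for some $C$,*
$$\|\pi_E\nu\|\le C\|x-q\|\,\|\nu\|$$
*whenever $x\in\Omega$ is near $q$, $d(x-q,E)\le c_0\|x-q\|^2$, and $\nu\in N(x)$. If $T(q)$ is a subspace, the estimate holds with $E=T(q)$ for all $x\in\Omega$ near $q$.*

**Proof.** Let $t=\|x-q\|$. Since $E\subseteq T(q)$, we may assume $t>0$ and $\pi_E\nu\ne0$. Let $e$ be the unit vector along $\pi_E\nu$. Some $y\in\Omega$ lies within $O(t^2)$ of $q+\pi_E(x-q)+te$. Then $y-x=te+O(t^2)$, and (2.1) gives $t\|\pi_E\nu\|\le O(t^2)\|\nu\|$.

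Now let $E=T(q)$. By (2.2), we need only verify the hypothesis on $E$. For small $a\in E$, let $y$ be a point of $\Omega$ nearest to $q+a$. Then $\|y-q\|\le2\|a\|$ and $q+a-y\in N(y)$. Since the graph of $N$ is closed, this normal is nearly orthogonal to $E$. Hence
$$\|q+a-y\|\le2\,d(y-q,E)\le4\|a\|^2/r.\qquad\square$$

We call $p$ *flat* if $\Omega$ coincides with an affine subspace near $p$.

**Lemma 2.2.** *A simple zero $p$ is an isolated stationary point. If $p$ is not flat, we can change $V$ in an arbitrarily small neighborhood of $p$ so that $p$ becomes spurious and no new stationary point appears.*

**Proof.** Let $E=T(p)$. By (2.2), $\|\pi_EV(x)\|\ge2c\|x-p\|$ near $p$ for some $c>0$. Put $\kappa=c/2C$, with $C$ from Lemma 2.1. We claim that for $x$ near $p$,
$$d(V(x)+\nu,N(x))\ge c\|x-p\|\qquad\text{for all }\nu\in E^\perp\text{ with }\|\nu\|\le\kappa.\tag{2.5}$$
Otherwise some $\nu'\in N(x)$ satisfies $\|V(x)+\nu-\nu'\|<c\|x-p\|$. Then $\|\nu'\|\le2\kappa$, so $\|\pi_E\nu'\|\le c\|x-p\|$. Projecting $V(x)+\nu-\nu'$ on $E$ gives a contradiction. Taking $\nu=0$ in (2.5) proves the first assertion.

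Suppose every vector of $E^\perp$ supports $\Omega$ at $p$. Then $\Omega\subseteq p+E$ near $p$. If points of $(p+E)\setminus\Omega$ converged to $p$, their nearest points in $\Omega$ would carry unit normals lying in $E$. A limit of these would lie in $N(p)\cap E=\{0\}$. So $p$ is flat.

Thus if $p$ is not flat, some $\nu\in E^\perp$ with $\|\nu\|\le\kappa$ fails to support $\Omega$ at $p$. Replace $V$ by $V+\theta\nu$, where the cutoff $\theta$ takes values in $[0,1]$, equals 1 near $p$, and has small support. Then apply (2.5). $\square$

## 3. Existence of local solutions

We first construct a field whose stationary points are simple zeros. Lemma 2.2 handles those that are not flat. We then cancel the flat ones by using the boundary of the flat part of the region.

### Fields with Finitely Many Stationary Points

Fix a countable set $Q\subseteq\Omega$, and let $Y\subseteq\Omega$ be closed. We call a continuous function $V:Y\to R^n$ *generic on* $Y$ if it has finitely many stationary points, each of which is interior to $Y$ relative to $\Omega$, is a simple zero, and lies outside $Q$.

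A *tangent field* is a field $w$ with $w(x)\in T(x)$ for all $x$. Since $T$ is lower semicontinuous with closed convex values, Michael's selection theorem [8] provides a tangent field through any prescribed tangent vector.

**Lemma 3.1.** *A function that is generic on $Y$ extends to a field for which $T(x)$ is a subspace at every stationary point $x$.*

**Proof.** Choose a sequence $\{w_j\}$ that is uniformly dense among the tangent fields, and let
$$\bar w=\sum_j2^{-j}w_j/(1+\|w_j\|_\infty).$$
If $\nu\in N(x)$ and $\nu^T\bar w(x)\ge0$, then $\nu^Tw_j(x)=0$ for every $j$, and so $\nu\perp T(x)$.

Extend $V$ continuously to $\Omega$. The stationary points outside the interior of $Y$ form a closed set disjoint from $Y$. Choose a continuous $\theta:\Omega\to[0,1]$ that equals 1 on $Y$ and whose support $S$ misses this set. At each $x\in S\setminus\operatorname{int}Y$, some tangent vector has positive inner product with $V(x)$. By Michael's theorem and a partition of unity, some tangent field $w$ satisfies $V^Tw>0$ on $S\setminus\operatorname{int}Y$.

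Let $\beta\ge0$ be continuous and vanish exactly on $S$. Consider
$$\theta V+(1-\theta)w+\beta\bar w.$$
This field equals $V$ on $Y$. On $S\setminus Y$ it has positive inner product with $w$, so it is not normal. Off $S$ it is tangent, so it is normal only where $w(x)+\beta(x)\bar w(x)=0$. At such a point every $\nu\in N(x)$ satisfies $\nu^T\bar w(x)\ge0$. Hence $N(x)=T(x)^\perp$, and its polar $T(x)$ is a subspace. $\square$

**Proposition 3.1.** *If $\Omega$ has no isolated point, then some field is generic on $\Omega$.*

**Proof.** By lower semicontinuity, the sets $D_k=\{x\mid\dim\operatorname{span}T(x)\le k\}$ are closed. Also $D_0=\emptyset$ and $D_n=\Omega$. We show by induction that some function is generic on a closed set containing $D_k$.

Suppose $V$ is generic on $Y\supseteq D_{k-1}$, and extend it by Lemma 3.1. Its stationary points in $D_k\setminus Y$ form a compact set $Z$. For $x_0\in Z$, the cone $L=T(x_0)$ is a $k$-dimensional subspace.

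For $x\in D_k$ near $x_0$, the convex cone $T(x)$ contains vectors close to a fixed basis of $L$ and to its negatives. So $\pi_L$ maps $T(x)$ onto $L$. Since $x\in D_k$, the cone $T(x)$ must be a $k$-dimensional subspace, and it tends to $L$ as $x\to x_0$. Using (2.2), we obtain a compact neighborhood $K$ of $x_0$ in $D_k$ for which
$$\pi_L\text{ is one-to-one on }K,\qquad R^n=L\oplus N(x)\quad\text{for }x\in K.$$
Cover $Z$ by the interiors in $D_k$ of finitely many such sets. Add the uncovered part of $D_k$ to $Y$, and discard the values of $V$ elsewhere. The function remains generic. It now suffices to extend a generic function from an arbitrary closed set $Y$ over one set $K$.

By deleting from $K$ an open subset of $Y$, we may assume that $K\cap Y$ contains no stationary point. On $K\cap Y$ write
$$V(x)=f(\pi_Lx)+\nu(x),\qquad0\ne f(\pi_Lx)\in L,\quad\nu(x)\in N(x).\tag{3.1}$$
Extend $f$ to a continuous $f_0:L\to L$, and choose $\eta>0$ with $\|f_0\|\ge2\eta$ on $\pi_L(K\cap Y)$. Take a smooth $f_1:L\to L$ with $\|f_1-f_0\|<\eta$ on $\pi_L(K)$. By Sard's theorem, after adding a small constant we may assume that 0 is a regular value of $f_1$ and is not attained on the countable set $\pi_L(K\cap Q)$.

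Set $f=\theta f_0+(1-\theta)f_1$, where the cutoff $\theta$ equals 1 on $\pi_L(K\cap Y)$ and is supported in $\{\|f_0\|>\eta\}$. Then $f\circ\pi_L$ has finitely many zeros in $K$. They lie outside $Y\cup Q$, and each is a simple zero.

Extend $\nu$ continuously to $K$, project it on $N(x)$, and multiply it by a cutoff that equals 1 on $K\cap Y$ and vanishes near these zeros. Now define $V$ on $K$ by (3.1). Its stationary points in $K$ are exactly the zeros of $f\circ\pi_L$.

Finally, put $V=f\circ\pi_L$ on a small closed neighborhood in $\Omega$ of each zero, disjoint from $Y$. The definitions agree where they overlap. By Lemma 2.2, the result is generic on a closed set containing $Y\cup K$. $\square$

### The Flat Part of the Region

A *flat piece* is a connected component of the set of flat points. Flat pieces are open in $\Omega$, so there are at most countably many. Fix a flat piece $U$ of dimension $k\ge1$. It is a connected open subset of an affine subspace $A$, parallel to a subspace $L$. No point of $\partial U=\bar U\setminus U$ is flat.

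Since the graph of $N$ is closed, $L^\perp\subseteq N(x)$ for $x\in\bar U$. Therefore
$$d(y,A)\le\|y-x\|^2/2r\qquad\text{for }x\in\bar U,\ y\in\Omega.\tag{3.2}$$
In particular, if $y\in\Omega$, $d(y,A)<2r$, and the projection of $y$ on $A$ lies in $\bar U$, then $y$ equals that projection.

Call $q\in\partial U$ *accessible* if it lies on the boundary of an open ball of $A$ contained in $U$. Let $e$ be the unit vector from $q$ toward the center of the ball. Accessible points are dense in $\partial U$, because any point of $A\setminus U$ nearest to a point of $U$ is accessible.

At an accessible point, the convex cone $T(q)$ lies between the half-space $\{a\in L\mid e^Ta\ge0\}$ and $L$. We say $q$ is of the *first kind* if $T(q)=L$. Otherwise $T(q)$ is the half-space, and $q$ is of the *second kind*. An *outlet* is an accessible point that is of the first kind, or is of the second kind with $-e$ failing to support $\Omega$.

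The next lemma is a variant of Tietze's local support theorem.

**Lemma 3.2.** *Suppose $\bar U$ is not a convex component of $\Omega$. If $k=1$, then some endpoint of $U$ is of the first kind. If $k\ge2$, then $U$ has infinitely many outlets.*

**Proof.** We assume the conclusion fails and show that $\bar U$ is convex and open in $\Omega$.

*Every $b\in\partial U$ has a unit normal in $N(b)\cap L$.* This is immediate if $k=1$. If $k\ge2$, then $\partial U$ has no isolated point. Indeed, $U$ would contain a punctured ball about such a point, which would then be flat by (3.2). Since only finitely many points are of the first kind, those of the second kind are dense in $\partial U$. The claim follows because the graph of $N$ is closed. In particular, every accessible point is of the second kind.

*The set $U$ is convex.* Suppose not, so that $k\ge2$. Let $\delta(x)=d(x,A\setminus U)$. The pairs $(a,b)$ with $[a,b]\subseteq U$ form a nonempty, open, proper subset of the connected set $U\times U$. By approaching a boundary point of this subset in $U\times U$, we find a segment $\sigma(t)=a+t(b-a)$, $0\le t\le1$, in $U$ with
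$$\exp(2)\min_t\delta(\sigma(t))<\min\{\delta(a),\ \delta(b),\ \|b-a\|/2\}.$$
For $\alpha\in[1,2]$, let $s>0$ be the minimum of $\exp(-\alpha t)\,\delta(\sigma(t))$. By the choice of the segment, it is attained at some $t_0\in(0,1)$, and $\delta_0=\delta(\sigma(t_0))<\|b-a\|/2$.

Let $q=\sigma(t_0)+\delta_0m$, with $\|m\|=1$, be a point of $A\setminus U$ nearest to $\sigma(t_0)$. Then $q$ is accessible, and $m$ is the only unit vector in $N(q)\cap L$. The curve
$$\gamma(t)=\sigma(t)+s\exp(\alpha t)\,m$$
lies in $\bar U$ and passes through $q$ at $t_0$. Thus $\pm\gamma'(t_0)\in T(q)$, which gives
$$m^T\gamma'(t_0)=m^T(b-a)+\alpha\delta_0=0.\tag{3.3}$$
Since $m^T\gamma(t)$ is strictly convex, $m^T(\gamma(t)-q)>0$ for $t\ne t_0$. So $q$ is an outlet.

The point $q$ determines $m$. By (3.3), $|m^T(b-a)|<\|b-a\|$, so the line through $q$ with direction $m$ meets the segment only once. Hence $q$ determines $\delta_0$, and then $\alpha$ by (3.3). Different values of $\alpha$ therefore give different outlets, a contradiction.

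*The set $\bar U$ is open in $\Omega$.* Suppose points $y_j\in\Omega\setminus\bar U$ converge to a point of $\bar U$. By (3.2), their projections $y_j'$ on $A$ eventually lie outside $\bar U$. Fix a ball in $U$ with center $a$ and radius $R$. Let $b_j$ be the point where $[a,y_j']$ leaves $\bar U$. Then $0<\|y_j-b_j\|\to0$.

Take a unit vector $m_j\in N(b_j)\cap L$. Since $\bar U$ is convex, $m_j^T(b_j-a)\ge R$. Therefore
$$\frac{R}{\operatorname{diam}U}\,\|y_j'-b_j\|\le m_j^T(y_j-b_j)\le\|y_j-b_j\|^2/2r.$$
Together with (3.2), this gives $\|y_j-b_j\|=O(\|y_j-b_j\|^2)$, which is impossible. $\square$

Trading an interior zero for a boundary singularity is an idea that goes back to Morse [9] for smooth regions. The next lemma does this at an outlet, where $\Omega$ need not be a manifold.

**Lemma 3.3.** *Let $q$ be an outlet, of the first kind if $k=1$. Suppose $q$ is not a stationary point of $V$. Then we can change $V$ in an arbitrarily small neighborhood of $q$ so that it has exactly two stationary points there: a spurious point at $q$ and a simple zero in $U$. If $k\ge2$, we can prescribe the sign of this zero.*

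**Proof.** Suppose first that $k\ge2$. Some path $\gamma$ in $R^n\setminus N(q)$ runs from $V(q)$ to $e$. For the first kind this holds because $R^n\setminus L^\perp$ is connected. For the second kind the straight segment works, because $-e\in N(q)$. Replace $V$ by
$$\gamma(\theta(x))+(1-\theta(x))\,(V(x)-V(q)),$$
where the cutoff $\theta$ equals 1 near $q$. If its support is small, no stationary point appears. So we may assume $V=e$ near $q$. If $k=1$, the same argument gives $V=e$ or $V=-e$. In the latter case we use $-G$ in place of $G$ below.

Let $E=L\cap e^\perp$, and let $J$ be an orthogonal map of $E$. Choose a smooth nonincreasing function $\chi$ that equals 1 on $[0,1/2]$ and 0 on $[2,\infty)$, with $\chi(1)=1/2$ and $\chi'(1)<0$. For $a\in L$, put
$$G(a)=\chi(\|a\|)\,J\pi_Ea+\bigl(1-2\chi(\|a\|)\bigr)e.$$
This bounded function equals $e$ for $\|a\|\ge2$. Its only zeros are $\pm e$. Both are nondegenerate, and the Jacobian determinant at $e$ has the sign of $\det J$.

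Let $\rho>0$ be small. Since $\|\pi_L(x-q)\|\ge\|x-q\|/2$ for $x\in\Omega$ near $q$, each of the following definitions changes $V$ only within $6\rho$ of $q$.

*First kind.* Near $q$, put $V(x)=G(\pi_L(x-q)/\rho-e)$. No nonzero vector of $L$ is normal at points near $q$, so the stationary points there are the zeros of $V$. By (3.2), these are $q$ and $q+2\rho e$. Both are simple zeros. Since $q$ is not flat, Lemma 2.2 makes it spurious.

*Second kind.* Near $q$, put $V(x)=G(\pi_L(x-q)/\rho)$. Then $V(q)=-e$, which is normal but does not support $\Omega$. Consider $x\in\Omega$ with $0<t=\|x-q\|\le6\rho$.

Suppose the projection of $x$ on $A$ lies in the open ball that makes $q$ accessible. Then $x\in U$ by (3.2), and $d(V(x),N(x))=\|V(x)\|$. This quantity tends to 1 as $x\to q$, and it vanishes only at the simple zero $q+\rho e$.

Suppose instead that the projection lies outside that ball, whose radius we call $R$. Together with (2.1), this gives
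$$-t^2/2r\le e^T(x-q)\le t^2/2R.$$
By (3.2), $d(x-q,E)=O(t^2)$, and so $\|\pi_E(x-q)\|\ge t/2$. Lemma 2.1 applies to $E$, since the ball is tangent to $q+E$.

We claim that $d(V(x),N(x))\ge t$. Otherwise choose $\nu\in N(x)$ with $\|V(x)-\nu\|<t$. Then $\nu$ is bounded independently of $\rho$. Writing $\chi$ for $\chi(\|\pi_L(x-q)\|/\rho)$, we obtain
$$\chi t/2\rho\le\|\pi_EV(x)\|\le t+\|\pi_E\nu\|=O(t).$$
Thus $\chi=O(\rho)$, and so $\nu=e+O(\rho)$. For small $\rho$ this is impossible, because $e\notin N(q)$ and the graph of $N$ is closed. So $q$ is spurious, and there are no further stationary points. $\square$

### The Converse of the Existence Theorem

**Theorem 3.1.** *For a nonempty compact prox-regular set $\Omega\subseteq R^n$, the following are equivalent.*

(a) *VI has a local solution for every continuous $F$.*

(b) *VI has a local solution for every polynomial $F$.*

(c) *Some connected component of $\Omega$ is convex.*

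**Proof.** A convex component carries a solution of its own variational inequality by [4]. Components are open in $\Omega$, so this point is a local solution of VI. Thus (c) implies (a), which implies (b).

Now suppose no component is convex. Then $\Omega$ has no isolated point. Let $Q$ be the set of endpoints of one-dimensional flat pieces, and take the field $V$ of Proposition 3.1. Finitely many flat pieces $U$ contain zeros of $V$, and we treat them in turn. On $U$, stationarity means $\pi_LV=0$.

If $k\ge2$, Lemma 3.2 provides as many nonstationary outlets as we wish. By Lemma 3.3, we can add simple zeros in $U$ until the signs of the zeros in $U$ sum to 0. Since $U$ is connected, these zeros lie in the interior of a smoothly embedded closed $k$-ball in $U$. On its boundary, $\pi_LV/\|\pi_LV\|$ has degree 0. Hopf's theorem (see [5]) states that a map of degree 0 between spheres of equal positive dimension extends over the ball. So we can change $\pi_LV$ inside the ball to remove all these zeros.

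If $k=1$ and $U$ contains an odd number of zeros, we add one more at an endpoint $q$ of the first kind. This is possible because $q$ is not stationary. It was not stationary originally, since $q\in Q$. It has not been used for another piece either. Such a piece would be a segment of $q+L$ on the other side of $q$, and (3.2) would make $q$ flat. Once the number of zeros is even, $\pi_LV$ has the same direction before the first and after the last. We can then remove them all.

Every remaining stationary point is spurious or is a simple zero that is not flat. By Lemma 2.2, we may assume that all are spurious. Call them $q_1,\dots,q_m$, allowing $m=0$.

Choose small balls about these points such that $V$ is smooth and (2.4) holds on slightly larger balls, with a common constant $c$. Outside the small balls, $d(V(x),N(x))\ge\eta$ for some $\eta>0$. A partition of unity gives a smooth function on $R^n$ that equals $V$ on the small balls and is within $\eta/3$ of $V$ on $\Omega$.

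On a ball containing $\Omega$, approximate this function by a polynomial $\tilde V$ with the same values at the $q_i$, with error below $\eta/3$ and derivative error below $c/2$. Then $\tilde V$ satisfies (2.4) with constant $c/2$ on the small balls and is not normal outside them. So $F=-\tilde V$ has only the stationary points $q_i$, and none of them is a local solution. $\square$

**Corollary 3.1.** *Let $g$ and $h$ be $C^2$. Suppose $\Omega=\{x\mid g(x)\ge0,\ h(x)=0\}$ is nonempty, compact and connected, and that MFCQ holds throughout $\Omega$. Then VI has a local solution for every polynomial $F$ if and only if $\Omega$ is convex.*

The next two examples show that we cannot drop prox-regularity, and that we cannot restrict (a) to monotone functions.

**Example 3.1.** Let $\Omega=\{x\in[0,1]^2\mid x_1x_2=0\}$, and let $F$ be continuous. Solve the variational inequality on each of the two segments. A solution other than the origin is a local solution on $\Omega$. If the origin solves both problems, it solves VI. So (a) holds, although $\Omega$ is connected and not convex.

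**Example 3.2.** Take the unit discs centered at $(\pm2,0)$. Join their outer halves by a band to form a connected nonconvex region $\Omega$ with smooth boundary. We arrange that $\Omega$ coincides with each disc near every point of that disc with $|x_1|\le2$.

Let $F$ be continuous and monotone, and let $x^\pm$ solve the variational inequalities on the two discs. Suppose neither is a local solution on $\Omega$. Then both lie on the open outer half-circles, and $F(x^\pm)=-\lambda_\pm n^\pm$, where $\lambda_\pm>0$ and $n^\pm$ are the outer unit normals of the discs. Since $x^+-x^-=(4,0)+n^+-n^-$, we have $\pm(n^\pm)^T(x^+-x^-)>0$. Hence
$$[F(x^+)-F(x^-)]^T(x^+-x^-)<0,$$
contradicting monotonicity. So every continuous monotone $F$ has a local solution on $\Omega$.

## 4. Persistence of local solutions

We now consider the regions $\Omega(\varepsilon)=\{x\mid g(x,\varepsilon)\ge0,\ h(x,\varepsilon)=0\}$ near a stationary point $x^*$ of $F$ on $\Omega(\varepsilon^*)$. Compactness is no longer needed. Let $N_\varepsilon(x)$ be the normal cone to $\Omega(\varepsilon)$, taken to be empty outside that set.

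Put $\nu^*=-F(x^*)$, and let $\Lambda$ be the set of multipliers $(u,v)$ representing $\nu^*$ in (2.3). With derivatives taken in $x$ at $(x^*,\varepsilon^*)$, let
$$H(u,v)=-\sum_iu_i\nabla^2g_i-\sum_jv_j\nabla^2h_j,$$
$$T_1=\{z\mid F(x^*)^Tz=0,\ \nabla g_i\,z\ge0\text{ for binding }i,\ \nabla h\,z=0\},$$
$$T_2(u)=\{z\mid\nabla g_i\,z=0\text{ whenever }u_i>0,\ \nabla h\,z=0\}.$$

**Assumption 4.1.** Near $(x^*,\varepsilon^*)$, the functions $g$, $h$ and their first two derivatives in $x$ are continuous in $(x,\varepsilon)$, and $F$ is $C^1$. MFCQ holds at $(x^*,\varepsilon^*)$. So does the general second order condition (GSOC): $\nabla F(x^*)+H(u,v)$ is positive definite on $T_1$ for each $(u,v)\in\Lambda$.

**Definition 4.1.** We say *local solutions persist* at $x^*$ if each neighborhood $M$ of $x^*$ admits a $\delta>0$ with the following property. If $\|\varepsilon-\varepsilon^*\|<\delta$, and $F'$ is continuous with $\|F'-F\|<\delta$ on $M$, then $F'$ has a local solution on $\Omega(\varepsilon)$ that lies in $M$.

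MFCQ is stable, and it implies $d(x^*,\Omega(\varepsilon))\to0$ as $\varepsilon\to\varepsilon^*$ (Robinson [13]). Near $(x^*,\varepsilon^*)$, therefore, (2.3) and (2.1) hold with uniform constants, and the graph of $(x,\varepsilon)\mapsto N_\varepsilon(x)$ is closed.

Fix a small $\tau>0$, and put
$$z^*=x^*+\tau\nu^*,\qquad F_z(x)=(x-z)/\tau.$$
By (2.1), for $(z,\varepsilon)$ near $(z^*,\varepsilon^*)$, the function $F_z$ has exactly one stationary point on $\Omega(\varepsilon)$ in a fixed ball about $x^*$. It is the point $\Pi_\varepsilon(z)$ of $\Omega(\varepsilon)$ nearest to $z$. This point is continuous in $(z,\varepsilon)$, and $\Pi_{\varepsilon^*}(z^*)=x^*$. Note that $F_{z^*}(x^*)=F(x^*)$. Since $\Lambda$ is compact, we can take $\tau$ so small that $F_{z^*}$ also satisfies GSOC.

The next lemma is a uniform version of Robinson's isolation argument [14].

**Lemma 4.1.** *Under Assumption 4.1, there is a $\rho_0>0$ for which none of the functions $F^\theta=\theta F+(1-\theta)F_{z^*}$, $0\le\theta\le1$, has a stationary point on $\Omega(\varepsilon^*)$ with $0<\|x-x^*\|\le\rho_0$.*

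**Proof.** We suppress $\varepsilon^*$. Suppose $x^j\to x^*$ are such points, with weights $\theta_j$ and multipliers $(u^j,v^j)$. Let $t_j=\|x^j-x^*\|$. Along a subsequence, $\theta_j\to\theta$, $(u^j,v^j)\to(u,v)\in\Lambda$, and $(x^j-x^*)/t_j\to z$. Constraints with $u_i>0$ are eventually binding at $x^j$, so $z\in T_1$.

Let $\ell_j=F^{\theta_j}-\nabla g^Tu^j-\nabla h^Tv^j$. Since $\ell_j(x^j)=0$,
$$(x^j-x^*)^T\ell_j(x^*)=-t_j^2\,z^T[\nabla F^\theta(x^*)+H(u,v)]z+o(t_j^2).$$
On the other hand, $\ell_j(x^*)=\nabla g(x^*)^T(u-u^j)+\nabla h(x^*)^T(v-v^j)$. So the left side equals
$$(u-u^j)^T[g(x^j)-g(x^*)]+o(t_j^2)=u^Tg(x^j)+(u^j)^Tg(x^*)+o(t_j^2).$$
The first two terms on the right are nonnegative. Hence $z^T[\nabla F^\theta(x^*)+H(u,v)]z\le0$. This is impossible, since both $F$ and $F_{z^*}$ satisfy GSOC. $\square$

**Theorem 4.1.** *Under Assumption 4.1, the following are equivalent.*

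(a) *Local solutions persist at $x^*$.*

(b) *For all $(x,\nu,\varepsilon)$ near $(x^*,\nu^*,\varepsilon^*)$ with $\nu\in N_\varepsilon(x)$, the vector $\nu$ supports $\Omega(\varepsilon)$ at $x$.*

(c) *For some closed ball $B$ centered at $x^*$ and all $(x,\nu,\varepsilon)$ near $(x^*,\nu^*,\varepsilon^*)$, we have $\nu\in N_\varepsilon(x)$ if and only if $\nu$ is normal at $x$ to the convex hull of $\Omega(\varepsilon)\cap B$.*

**Proof.** Decrease $\rho_0$, if necessary, to the radius of the ball used to define $\Pi_\varepsilon$. For $\rho<\rho_0$, let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals 1 within distance $\rho/2$ of $x^*$ and 0 beyond distance $\rho$. Let $\Sigma$ be the shell $\{\rho/2\le\|x-x^*\|\le\rho_0\}$.

Stationarity at a point depends only on the value of the function there. So by Lemma 4.1, neither $\chi F+(1-\chi)F_{z^*}$ nor $(1-\chi)F+\chi F_{z^*}$ has a stationary point in $\Sigma$. By compactness, this remains true after sufficiently small changes of $\varepsilon$ and uniformly small changes of these functions.

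*(a) implies (b).* Suppose $(x^j,\nu^j,\varepsilon^j)\to(x^*,\nu^*,\varepsilon^*)$, where each $\nu^j$ is normal to $\Omega(\varepsilon^j)$ at $x^j$ but does not support it. Let
$$z^j=x^j+\tau\nu^j,\qquad F'=(1-\chi)F+\chi F_{z^j}.$$
By taking $\rho$ small and then $j$ large, we make $F'$ as close to $F$ as we wish, with no stationary point on $\Omega(\varepsilon^j)$ in $\Sigma$. Within distance $\rho/2$ of $x^*$, its only stationary point is $x^j$, and $-F'(x^j)=\nu^j$. So $F'$ has no local solution within distance $\rho_0$ of $x^*$.

*(b) implies (a).* Given $F'$, put $F''=\chi F'+(1-\chi)F_{z^*}$. Let $W$ be a small closed ball about $z^*$. For small $\rho$ and $\delta$, the point
$$x-\tau F''(x)=z^*+\tau\chi(x)[F_{z^*}(x)-F'(x)]$$
lies in $W$ for every $x$. Substitute $x=\Pi_\varepsilon(z)$ and apply Brouwer's theorem on $W$. We obtain a stationary point $x$ of $F''$ within distance $\rho_0$ of $x^*$. If $\delta$ is small enough, then $x\notin\Sigma$, so $x$ is stationary for $F'$. For small $\rho$ and $\delta$, it lies in $M$, and (b) shows that it is a local solution.

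*(b) implies (c).* We use the squared distance, following the Moreau envelope characterization of Khanh, Mordukhovich and Phat [6]. Let $\psi(z)=d(z,\Omega(\varepsilon))^2/2$ on a small open ball $W$ about $z^*$, chosen independently of $\varepsilon$ near $\varepsilon^*$.

Take $z\in W$ and $z'$ near $z$, with nearest points $x$ and $x'$. By (b), $(z-x)^T(x'-x)\le0$. Hence
$$\psi(z')\ge(z-x)^T(z'-x')-\|z-x\|^2/2\ge\psi(z)+(z-x)^T(z'-z).\tag{4.1}$$
It follows that $\psi$ is convex on $W$. Indeed, if $\psi$ exceeded one of its chords, (4.1) would fail near the last point of maximal excess. Thus the outer inequality in (4.1) holds for all $z,z'\in W$.

Choose $B$ so that $y+\tau\nu\in W$ for $y\in B$ and $\nu$ near $\nu^*$. Let $\nu\in N_\varepsilon(x)$, with $(x,\nu)$ near $(x^*,\nu^*)$. For $y\in\Omega(\varepsilon)\cap B$, taking $z=x+\tau\nu$ gives
$$\tau^2\|\nu\|^2/2\ge\psi(y+\tau\nu)\ge\tau^2\|\nu\|^2/2+\tau\nu^T(y-x).$$
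So $\nu$ is normal to the convex hull at $x$.

Conversely, suppose $\nu$ is normal to the hull at $x$, with $(x,\nu,\varepsilon)$ in a smaller neighborhood. Let $z=x+\tau\nu$. By what we have just proved, $\Pi_\varepsilon(z)$ is the projection of $z$ on the hull. So is $x$. Hence $x=\Pi_\varepsilon(z)$ and $\nu\in N_\varepsilon(x)$.

*(c) implies (b).* This is immediate for $x$ interior to $B$. $\square$

For a fixed region, condition (c) expresses variational convexity of its indicator function at $x^*$ for $\nu^*$ [15]. Given GSOC, the criterion involves $F$ only through the vector $F(x^*)$.

We next allow all perturbations of the constraints. The resulting condition is the strong second order condition of Kojima [7] for minimizing the linear function $F(x^*)^Tx$.

**Theorem 4.2.** *Suppose $F(x^*)\ne0$ and the unperturbed problem satisfies Assumption 4.1. Local solutions persist at $x^*$ for every family of constraints that satisfies this assumption and agrees with the given constraints at $\varepsilon^*$ if and only if $H(u,v)$ is positive definite on $T_2(u)$ for each $(u,v)\in\Lambda$.*

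**Proof.** Assume the matrix condition. Consider normals $\nu^j\in N_{\varepsilon^j}(x^j)$ with $(x^j,\nu^j,\varepsilon^j)\to(x^*,\nu^*,\varepsilon^*)$. Along a subsequence, their multipliers $(u^j,v^j)$ converge to some $(u,v)\in\Lambda$. Eventually $u_i^j>0$ whenever $u_i>0$. So limits of unit vectors in the perturbed subspaces $T_2(u^j)$ lie in $T_2(u)$.

The perturbed matrix $H$ is therefore eventually positive definite on the perturbed subspace. By the classical second order sufficiency theorem, $x^j$ locally maximizes $(\nu^j)^Tx$ on $\Omega(\varepsilon^j)$. Thus condition (b) of Theorem 4.1 holds.

Conversely, suppose $z^TH(u,v)z\le0$ for some nonzero $z\in T_2(u)$. Write $(u,v)$ as a convex combination, with positive weights, of vertices of the polytope $\Lambda$. The vector $z$ lies in the subspace $T_2$ of each of these vertices, and the inequality holds for at least one. So we may assume $(u,v)$ is a vertex. The gradients of the $h_j$ and of the $g_i$ with $u_i>0$ are then linearly independent.

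For a scalar $\varepsilon$, with $\varepsilon^*=0$, replace the constraint functions by
$$g_i+\varepsilon\ \text{ if }u_i=0,\qquad g_i+\varepsilon\|x-x^*\|^2\ \text{ if }u_i>0,\qquad h_j+\varepsilon v_j\|x-x^*\|^2.$$
For $\varepsilon>0$, the vector $\nu^*$ is normal at $x^*$ with the same multipliers, and the binding gradients are linearly independent. The matrix $H$ becomes
$$H(u,v)-2\varepsilon\Bigl(\sum_iu_i+\sum_jv_j^2\Bigr)I.$$
Since $F(x^*)\ne0$, we have $(u,v)\ne0$, so this quadratic form is negative at $z$. By the second order necessary condition, $\nu^*$ does not support $\Omega(\varepsilon)$ at $x^*$. So condition (b) fails. $\square$

The second order sufficient condition (SOSC) of [12] asks only that $H$ be positive definite on the cone $T_1$. It does not give persistence, even when combined with GSOC and linear independence of the binding gradients.

**Example 4.1.** Let
$$\Omega=\{x\in R^3\mid x_1\ge0,\ x_2\ge0,\ x_3\ge(x_1^2+x_2^2)/2+2x_1x_2\},$$
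$$F(x,\varepsilon)=(2x_1-\varepsilon,\ 2x_2-\varepsilon,\ 1+x_3)^T.$$
For $\varepsilon=0$ the origin solves VI. The binding gradients are linearly independent, $u=(0,0,1)$, and $T_1=R^2_+\times\{0\}$. In the first two coordinates,
$$H=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad\nabla F+H=\begin{pmatrix}3&2\\2&3\end{pmatrix},$$
so SOSC and GSOC hold.

Now let $\varepsilon>0$, and consider a stationary point with $x_3<1$. Its third multiplier is $u_3=1+x_3$. If $x_1=0$, then $x_2=\varepsilon/(2+u_3)$ and $u_1=(u_3-2)x_2<0$, which is impossible. So $x_1>0$, and likewise $x_2>0$. At such a point the boundary of $\Omega$ is a saddle surface, and no nonzero vector supports it. Thus for $\varepsilon>0$ there is no local solution with $x_3<1$.

## 5. Relations to Optimization Problems

When $F=\nabla f$, problem VI and the problem of minimizing $f$ on $\Omega$ have the same stationary points. Their local solutions behave quite differently. A continuous function has a minimizer on every nonempty compact region, and a strict local minimizer always gives rise to a nearby local minimizer after a uniformly small change of $f$. Theorems 3.1 and 4.1 show that, under our regularity assumptions, the corresponding properties of variational inequalities amount to convexity properties of the region.

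Example 4.1 shows the difference within a single problem. There $F$ is the gradient of a strongly convex quadratic function. The minimizers converge to the origin as $\varepsilon\downarrow0$, but for small $\varepsilon>0$ they are not local solutions of VI.

The necessity in Theorem 4.1 depends on admitting all uniformly small changes of $F$. On the region of Example 4.1, take the constant function $F=(0,0,1)^T$. Assumption 4.1 holds at the origin, and condition (b) fails. Yet every nearby *constant* function has a local solution near the origin, because the origin is a strict minimizer of $x_3$. We have not characterized persistence under such narrower classes of perturbations. We also leave open whether the polynomial in Theorem 3.1 can always be chosen to be a gradient.
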